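\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\Ae}{A_\epsilon}
\newcommand{\Ab}{A_{\texttt{break}}}
\newcommand{\Ac}{A_{\texttt{continue}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{\emph{#1.}}}

\title{Partial Constraint Satisfaction over Control-flow Graphs Below the Fifth Power of the Domain Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Faster Partial Constraint Satisfaction over CFGs}
\institute{}
\maketitle

\begin{abstract}
We study the Partial Constraint Satisfaction Problem (PCSP) on the control-flow graphs of structured programs with \texttt{break} and \texttt{continue}, i.e., on Series-Parallel-Loop (SPL) graphs. For a program of size $n$ and a domain of size $d$, Cai and Goharshady solve it in time $O(n\cdot d^6)$. An exponent of $5$ is known for register allocation, and no algorithm that tabulates the bags of a tree decomposition can do better.

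We give deterministic algorithms that go below this exponent and remain linear in $n$. For arbitrary real or infinite costs, the runtime is $O(n\cdot d^{4.993})$. For costs in $\{0,\dots,W\}$ it is $O(n\cdot W\cdot d^{2+\omega+\eta})$ for every $\eta>0$, where $\omega\le 9/4$ is the matrix multiplication exponent. In particular, minimizing the number of violated constraints takes time $O(n\cdot d^{4.251})$. If such costs are mixed with hard constraints, we obtain $O(n\cdot W\cdot d^{4.589})$, and a $(1+\eps)$-approximation in which $W$ is replaced by $\eps^{-1}\log(2W)$. Bank selection with the usual switching costs takes time $O(n\cdot d^4)$, without fast matrix multiplication. Finally, an exponent below $4$ for general costs in $\{0,1\}$ would give an exponential speed-up over exhaustive search for the satisfiability of arbitrary Boolean formulas.

\keywords{Partial Constraint Satisfaction \and Control-flow Graphs \and Graph Decompositions \and Matrix Multiplication \and Compiler Optimization.}
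\end{abstract}

\section{Introduction}

\paragraph{CSP and PCSP}
A Constraint Satisfaction Problem (CSP) on a graph asks for a value at every vertex, chosen from a domain $D$, such that the two values on each edge form a permitted pair. The partial version, PCSP~\cite{FW}, charges a cost for each pair instead and asks for the cheapest assignment. Cai and Goharshady~\cite{CG} used PCSPs on control-flow graphs (CFGs) as a common model for register allocation, redundancy elimination and bank selection. Their main result is an algorithm with runtime $O(n\cdot d^6)$, where $n$ is the size of the program and $d=|D|$. The exponent of $d$ matters because domains can be large. With $r$ registers and $V$ live variables, for example, $d$ is about $V^r$.

\paragraph{Efficient PCSP Algorithms}
On a graph of treewidth $t$, the standard dynamic program fills tables of size $d^{t+1}$~\cite{Koster}. For $t=2$, its steps are matrix products. Curticapean, Dell and Marx~\cite{CDM} used this to count homomorphisms in matrix multiplication time, and McAuley and Caetano~\cite{MC} used the analogous connection for optimization in graphical models. For $t\ge3$, Bringmann and Slusallek~\cite{BS} showed that the general problem encodes hyperclique detection. Polynomial savings for hypercliques were found only recently~\cite{ALPPW,Fischer}. Our algorithms need only products of ordinary matrices.

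\paragraph{Control-flow Graphs and their Sparsity}
Thorup~\cite{Thorup} proved that goto-free programs have CFGs of small treewidth. Cai, Goharshady, Hitarth and Lam~\cite{ASPLOS,SPL} described the CFGs of structured programs by a graph grammar, giving the SPL decompositions on which~\cite{CG} and this paper are based. Their register allocator takes time $O(n\cdot|\mathbb V|^{5r})$ for a set $\mathbb V$ of program variables. This corresponds to $d^5$, so we regard $5$ as the exponent to beat. Better tree decompositions alone cannot beat it, because some CFGs force a bag of five vertices (Proposition~\ref{prop:k5}).

\paragraph{Our Contribution}
Table~\ref{tab:results} lists our upper bounds. The first row improves the main result of~\cite{CG} for arbitrary real and infinite costs. The other rows give larger improvements for restricted costs. We also prove that time $n^{O(1)}\cdot d^{4-\delta}$, with $0<\delta\le1$, for costs in $\{0,1\}$ would decide the satisfiability of any Boolean formula $\Phi$ on $N$ variables in time $|\Phi|^{O(1)}\cdot 2^{(1-\delta/4)N}$ (Theorem~\ref{thm:lower}). Unless such a satisfiability algorithm exists, the best exponent for bounded integer costs lies between $4$ and $2+\omega\le4.25$, and ours is optimal if $\omega=2$.

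\begin{table}[t]
\centering
\caption{Our deterministic runtimes. The bound of~\cite{CG} is $O(n\cdot d^6)$ in every row.}
\label{tab:results}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
Edge costs & Solution & Runtime & Theorem\\
\midrule
$\mathbb R\cup\{\infty\}$ & optimal & $O(n\, d^{4.993})$ & \ref{thm:real}\\
$\{0,\infty\}$ (CSP) & optimal & $O(n\, d^{4.251})$ & \ref{thm:small}\\
$\{0,\dots,W\}$ & optimal & $O(n\, W\, d^{4.251})$ & \ref{thm:small}\\
$\{0,\dots,W\}\cup\{\infty\}$ & optimal & $O(n\, W\, d^{4.589})$ & \ref{thm:mixed}\\
$\{0,\dots,W\}\cup\{\infty\}$ & factor $1+\eps$ & $O(n\,\eps^{-1}\log(2W)\, d^{4.589})$ & \ref{thm:mixed}\\
bank switching costs & optimal & $O(n\, d^{4})$ & \ref{thm:bank}\\
\bottomrule
\end{tabular}
\end{table}

Our starting point is that a loop body passes its \texttt{break} and \texttt{continue} targets unchanged to its parts. Once their two values are fixed, sequential composition is a min-plus product of $d\times d$ matrices, and a loop needs only one such product. This is an instance of cutset conditioning~\cite{Dechter}. The first row of the table then follows from the recent subcubic min-plus algorithms~\cite{AV,BZ}, which we use as a black box.

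The other weighted rows need more work. Even with costs in $\{0,1\}$, table entries grow linearly with the program, so a direct use of integer matrix multiplication gives a bound quadratic in $n$. The usual ways of balancing a decomposition do not help, since they enlarge its separators and hence the exponent of $d$. We keep the decomposition as it is and use two charging arguments. One charges a product to the degree of the vertex that it eliminates. The other charges it to the smaller of the two program fragments that it joins.

\paragraph{Organization}
Section~\ref{sec:spl} recalls SPL decompositions. Section~\ref{sec:alg} contains the algorithm, its analysis and its application to register allocation. Section~\ref{sec:bank} treats bank selection, and Section~\ref{sec:lower} gives the lower bounds.

\section{SPL Decompositions}\label{sec:spl}

The definitions in this section come from~\cite{ASPLOS,CG}.

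\paragraph{Structured Programs}
We consider the programs generated by
\[
\begin{array}{rl}
P:= & \epsilon\mid\texttt{break}\mid\texttt{continue}\mid P;P\\
&\mid\texttt{if}~\varphi~\texttt{then}~P~\texttt{else}~P~\texttt{fi}\mid\texttt{while}~\varphi~\texttt{do}~P~\texttt{od},
\end{array}
\]
where $\epsilon$ stands for a statement that does not jump.

\paragraph{SPL Graphs}
An SPL graph is a directed graph with four distinct \emph{special} vertices $(S,T,B,C)$, for start, terminate, break and continue. The atomic graphs $\Ae$, $\Ab$ and $\Ac$ consist of these four vertices and the single edge $(S,T)$, $(S,B)$ and $(S,C)$, respectively. Larger graphs are built from disjoint SPL graphs $G_i$, with special vertices $(S_i,T_i,B_i,C_i)$, in three ways.
\begin{enumerate}
\item \emph{Series.} $G_1\otimes G_2$ identifies $T_1$ with $S_2$, $B_1$ with $B_2$, and $C_1$ with $C_2$. Its special vertices are $(S_1,T_2,B_1,C_1)$.
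\item \emph{Parallel.} $G_1\oplus G_2$ identifies each special vertex of $G_1$ with its counterpart in $G_2$. These four vertices keep their roles.
\item \emph{Loop.} $G_1^\circledast$ has four new special vertices $(S,T,B,C)$ and five new edges
\[
e_1=(S,S_1),\quad e_2=(S,T),\quad e_3=(T_1,S),\quad e_4=(C_1,S),\quad e_5=(B_1,T).
\]
\end{enumerate}
The three operations correspond to sequencing, \texttt{if} and \texttt{while}.

\paragraph{SPL Decompositions}
The parse tree of a program thus gives an expression tree for its CFG $G$, called the \emph{SPL decomposition}. Let $n$ be its number of nodes. This is proportional to the length of the program, and plays the role of $|G|$ in~\cite{CG}. For a node $u$, let $G_u$ be the subgraph built at $u$ and $E_u$ its edge set. A vertex that is not special in $G_u$ never becomes special again, and no later operation merges it or gives it a new edge.

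We keep repeated edges as separate copies. To recover the convention of~\cite{CG}, which merges them, give the cost of the merged edge to one copy and cost zero to the others. Each edge is now created at exactly one node, and $G$ has at most $5n$ edges.

\section{Our Algorithm}\label{sec:alg}

\paragraph{PCSP}
An instance consists of an SPL graph $G$ with its decomposition, a domain $D$ of size $d\ge2$, and a table $c_e:D\times D\to\mathbb R\cup\{\infty\}$ for each edge $e$. The goal is an assignment $A$ of values to the vertices that minimizes
\[
\sum_{e=(v,v')}c_e\bigl(A(v),A(v')\bigr).
\]
An infinite entry expresses a \emph{hard} constraint.

Vertices may also be restricted to nonempty lists $D_v\subseteq D$, which covers pre-assigned vertices. To remove the lists, choose surjections $\sigma_v:D\to D_v$ and replace $c_e(x,y)$ by $c_e(\sigma_v(x),\sigma_{v'}(y))$ for each $e=(v,v')$. This preserves the optimum and introduces no new cost values.

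\paragraph{Our Setting}
Real costs can be added, subtracted and compared in unit time. For integer costs we use a word RAM whose words hold an address or a sum of edge costs. Throughout, $W\ge1$ is an integer and $\eta>0$ is an arbitrarily small constant. The \emph{min-plus product} of two matrices indexed by $D\times D$ is
\[
(X\star Y)[s,t]=\min_{z\in D}\bigl(X[s,z]+Y[z,t]\bigr).
\]
We use three known results, all of which give deterministic algorithms.
\begin{description}
\item[(F1)] The min-plus product of real $d\times d$ matrices can be computed in time $O(d^{2.993})$~\cite[Theorem~1.1]{BZ}. Infinite entries are harmless. If all finite entries have absolute value at most $L$, replace $\infty$ by $3L+1$ and read outputs above $2L$ as $\infty$.
\item[(F2)] We have $\omega\le9/4$~\cite{OpenAI}. More generally, for fixed $a\ge1$, the exponent of multiplying a $d^a\times d$ matrix by a $d\times d$ matrix is at most $a+1+\frac1{4a}$; see~\cite{Uznanski} and~\cite[Theorem~1.2]{ABZ}. Hence Boolean matrices of these shapes can be multiplied in time $O(d^{a+1+1/(4a)+\eta})$.
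\item[(F3)] If all entries lie in $\{-K,\dots,K\}\cup\{\infty\}$, the min-plus product takes time $O((K+1)\,d^{\omega+\eta})$~\cite{AGM,Zwick}. The logarithmic factors in the cited bound are absorbed by $d^\eta$ when $K\le d$. For $K>d$, the cubic algorithm suffices.
\end{description}

\paragraph{The Dynamic Program}
For a node $u$ and $s,t,\beta,\gamma\in D$, let $F_u^{\beta,\gamma}[s,t]$ be the least cost of the edges $E_u$ under an assignment that gives the values $(s,t,\beta,\gamma)$ to the special vertices $(S,T,B,C)$ of $G_u$. This is the table of~\cite{CG}, arranged as $d^2$ matrices $F_u^{\beta,\gamma}$. We compute these matrices bottom-up. Below, $u_1$ and $u_2$ denote the children of $u$.
\begin{enumerate}
\item \emph{Atomic Nodes.} Let $e$ be the only edge. The entry $F_u^{\beta,\gamma}[s,t]$ equals $c_e(s,t)$ for $\Ae$, $c_e(s,\beta)$ for $\Ab$, and $c_e(s,\gamma)$ for $\Ac$.

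\item \emph{Series Nodes.} The children have disjoint edge sets and share only $B$, $C$ and the vertex $T_1=S_2$. Minimizing over the value of this last vertex gives
\begin{equation}\label{eq:series}
F_u^{\beta,\gamma}=F_{u_1}^{\beta,\gamma}\star F_{u_2}^{\beta,\gamma}.
\end{equation}

\item \emph{Parallel Nodes.} The children have disjoint edge sets and share only the special vertices. Thus $F_u^{\beta,\gamma}=F_{u_1}^{\beta,\gamma}+F_{u_2}^{\beta,\gamma}$, entry by entry.

\item \emph{Loop Nodes.} By definition, $F_u^{\beta,\gamma}[s,t]$ is the minimum of
\[
c_{e_1}(s,z)+F_{u_1}^{\beta',\gamma'}[z,t']+c_{e_2}(s,t)+c_{e_3}(t',s)+c_{e_4}(\gamma',s)+c_{e_5}(\beta',t)
\]
over all $z,t',\beta',\gamma'$. We eliminate these variables in three stages:
\begin{align}
P^{\beta',\gamma'}&=c_{e_1}\star F_{u_1}^{\beta',\gamma'},\label{eq:loop}\\
Q[s,\beta']&=\min_{t',\gamma'}\bigl(P^{\beta',\gamma'}[s,t']+c_{e_3}(t',s)+c_{e_4}(\gamma',s)\bigr),\notag\\
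F_u^{\beta,\gamma}[s,t]&=c_{e_2}(s,t)+\min_{\beta'}\bigl(Q[s,\beta']+c_{e_5}(\beta',t)\bigr).\notag
\end{align}
The second stage takes time $O(d^4)$. The third does not depend on $(\beta,\gamma)$, so we evaluate it once, in time $O(d^3)$, and copy the result.
\end{enumerate}
The optimum is the least entry at the root. To recover an assignment, we walk down the decomposition and choose values that attain the minima above. Only one entry is traced at each node, which takes time $O(d^2)$ using the stored tables.

Call the series and loop nodes \emph{product nodes}. We have proved the following.

\begin{lemma}\label{lem:dp}
An optimal assignment can be found by computing the $d^2$ min-plus products \eqref{eq:series} or \eqref{eq:loop} at each product node, with $O(n\cdot d^4)$ additional work.
\end{lemma}

\begin{theorem}\label{thm:real}
If the min-plus product of real $d\times d$ matrices can be computed in time $O(d^\mu)$, then PCSP over SPL graphs with costs in $\mathbb R\cup\{\infty\}$ can be solved in time $O(n\cdot d^{2+\mu})$. In particular, it can be solved deterministically in time $O(n\cdot d^{4.993})$.
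\end{theorem}
\begin{proof}
Since $\mu\ge2$, this follows from Lemma~\ref{lem:dp} and (F1). \qed
\end{proof}

\paragraph{Charging the Products}
Write each product at a node $u$ as $X\star Y$. Its inner index is the value of one vertex $M_u$, which we call the \emph{middle vertex}. This is $T_1=S_2$ at a series node and $S_1$ at a loop node.

The operands $X$ and $Y$ account for two disjoint subsets of $E_u$. These are $E_{u_1}$ and $E_{u_2}$ at a series node, and $\{e_1\}$ and $E_{u_1}$ at a loop node. Let $k_u\ge1$ be the size of the smaller subset, and call the corresponding operand the \emph{small operand}, breaking ties arbitrarily. Note that $|E_u|\ge2k_u$, and that $k_u=1$ at loop nodes.

\begin{lemma}\label{lem:charge}
The following hold, with all sums taken over the product nodes.
\begin{enumerate}
\item[(i)] $\sum_u\deg(M_u)\le10n$, where $\deg$ counts incoming and outgoing edges in $G$.
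\item[(ii)] For every integer $j\ge1$, at most $5n/j$ product nodes have $k_u\ge j$.
\item[(iii)] $\sum_u\min(k_u,d)=O(n\log d)$ and $\sum_u\min(k_u,d)^2\le10nd$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The vertex $M_u$ ceases to be special at $u$, and this happens to each vertex of $G$ at most once. So the middle vertices are distinct, and their degrees sum to at most twice the number of edges.

(ii) The case $j=1$ is trivial. For $j\ge2$, let $h(u)$ count the nodes in the subtree of $u$ that have two children with at least $j$ edges each. Every product node in the subtree with $k_u\ge j$ is of this kind. We show by induction that
\[
h(u)\le\max\bigl(0,|E_u|/j-1\bigr).
\]
If $u$ is counted, then $h(u)\le(|E_{u_1}|/j-1)+(|E_{u_2}|/j-1)+1=|E_u|/j-1$. Otherwise, at most one child has a nonzero count, and its bound implies the bound for $u$. At the root we obtain $h\le5n/j$.

(iii) Let $N_j$ be the number of product nodes with $k_u\ge j$. The two sums equal $\sum_{j=1}^dN_j$ and $\sum_{j=1}^d(2j-1)N_j$. Now apply (ii). \qed
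\end{proof}

\paragraph{Bounded Costs}
We prove the bound for costs in $\{0,\dots,W\}$ under a weaker assumption, which also permits some hard constraints. Call $z_0\in D$ a \emph{$W$-default} of a vertex $v$ if, for all $x,y\in D$,
\[
\begin{array}{ll}
c_e(z_0,y)\le c_e(x,y)+W\quad&\text{for every edge $e$ leaving $v$, and}\\
c_e(x,z_0)\le c_e(x,y)+W&\text{for every edge $e$ entering $v$.}
\end{array}
\]
Thus, resetting $v$ to $z_0$ raises the cost of each incident edge by at most $W$. If all costs lie in $\{0,\dots,W\}$, then every value is a $W$-default. In general, defaults can be found by exhaustive search in time $O(n\cdot d^3)$.

\begin{theorem}\label{thm:small}
PCSP over SPL graphs can be solved deterministically
\begin{enumerate}
\item[(a)] in time $O(n\cdot d^{2+\omega+\eta})$ if all costs lie in $\{0,\infty\}$;
\item[(b)] in time $O(n\cdot W\cdot d^{2+\omega+\eta})$ if all costs lie in $\{0,\dots,W\}$ or, more generally, if they lie in $\mathbb Z\cup\{\infty\}$ and every vertex has a $W$-default.
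\end{enumerate}
By (F2), both exponents can be taken to be $4.251$.
\end{theorem}
\begin{proof}
In case (a), all table entries lie in $\{0,\infty\}$, so we apply Lemma~\ref{lem:dp} and (F3) with $K=0$.

For (b), we make the relevant entries small by subtracting row and column offsets, a standard device for min-plus products (see, e.g.,~\cite{BGSV}). Consider a product $X\star Y$ at $u$. Let $z_0$ be a $W$-default of $M_u$, and let $K=W\cdot\deg(M_u)$. Take an assignment that attains $X[s,z]$ and reset $M_u$ to $z_0$. The other prescribed values do not change, and the cost rises by at most $K$. The same argument applies to $Y$. Hence, for all $s,z,t$,
\begin{equation}\label{eq:default}
X[s,z_0]\le X[s,z]+K,\qquad Y[z_0,t]\le Y[z,t]+K.
\end{equation}

If $X[s,z_0]=\infty$, then \eqref{eq:default} shows that all of row $s$ is infinite, both in $X$ and in the product. The same holds for a column $t$ with $Y[z_0,t]=\infty$. We leave these rows and columns infinite. For the others, put
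\[
X'[s,z]=X[s,z]-X[s,z_0],\qquad Y'[z,t]=Y[z,t]-Y[z_0,t].
\]
Then
\[
(X\star Y)[s,t]=X[s,z_0]+Y[z_0,t]+(X'\star Y')[s,t].
\]
By \eqref{eq:default}, every entry of $X'$ and $Y'$ is at least $-K$. Therefore a sum $X'[s,z]+Y'[z,t]$ is positive whenever one of its terms exceeds $K$. Such a sum is never the minimum, because $z=z_0$ gives the sum $0$. So we may replace all entries above $K$ by $\infty$ and apply (F3).

By Lemma~\ref{lem:charge}(i), all the products together take time
\[
O\Bigl(d^2\sum_u\bigl(1+W\deg(M_u)\bigr)\,d^{\omega+\eta}\Bigr)=O(n\cdot W\cdot d^{2+\omega+\eta}).
\]
This also covers the additional work in Lemma~\ref{lem:dp}. \qed
\end{proof}

\paragraph{Hard and Soft Constraints Together}
With arbitrary hard constraints, defaults need not exist. A change at one vertex can then force changes throughout a long fragment, so the finite entries of a row can be far apart. We handle this by placing no restriction on the large operand and using only that the small operand takes few values.

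The next lemma uses the known sorting and bucketing method for node-weighted shortest paths (see~\cite{AFJVX}), combined with (F2). We include the proof for completeness. Put
\[
\lambda=\frac{13-\sqrt7}{4}<2.5886.
\]

\begin{lemma}\label{lem:few}
If one of $X$ and $Y$ has at most $K$ distinct finite entries, where $K\ge1$, then $X\star Y$ can be computed in time $O(\min(K,d)\cdot d^{\lambda+\eta})$.
\end{lemma}
\begin{proof}
For $K>d$, use the cubic algorithm. Otherwise, after transposing if necessary, assume that $Y$ has few values. For each of its finite values $y$ we compute
\[
Z_y[s,t]=\min\{X[s,z]: Y[z,t]=y\},
\]
where $\min\emptyset=\infty$. The product is the entrywise minimum of the matrices $y+Z_y$.

Let $a=(3+\sqrt7)/4$ and $g=\lceil d^{a-1}\rceil$. For each $s$, sort the indices $z$ in increasing order of $X[s,z]$, and cut the list into $g$ consecutive groups of size at most $\lceil d/g\rceil$. Form a Boolean matrix whose row $(s,i)$ marks the members of the $i$-th group of $s$. Multiply it by the Boolean matrix that marks the pairs $(z,t)$ with $Y[z,t]=y$.

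For each $(s,t)$, the result shows which groups of $s$ contain an index $z$ with $Y[z,t]=y$. If there is such a group, the first one attains $Z_y[s,t]$, and we scan it. By (F2), the time for one value $y$ is
\[
O\bigl(d^{a+1+1/(4a)+\eta}+d^{a+1}+d^{4-a}\bigr).
\]
Since $8a^2-12a+1=0$, we have $a+1+\frac1{4a}=4-a=\lambda$. \qed
\end{proof}

\begin{theorem}\label{thm:mixed}
For PCSP over SPL graphs with costs in $\{0,\dots,W\}\cup\{\infty\}$, one can deterministically compute
\begin{enumerate}
\item[(a)] an optimal assignment in time $O(n\cdot W\cdot d^{4.589})$;
\item[(b)] for any $0<\eps\le1$, an assignment whose cost is at most $1+\eps$ times the optimum, in time $O(n\cdot\eps^{-1}\log(2W)\cdot d^{4.589})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\eta$ with $2+\lambda+\eta<4.589$.

(a) The finite entries of a small operand at $u$ lie in $\{0,\dots,k_uW\}$, so there are at most $2k_uW$ distinct ones. By Lemmas~\ref{lem:few} and~\ref{lem:charge}(iii), the products take total time
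\[
O\Bigl(W d^{2+\lambda+\eta}\sum_u\min(k_u,d)\Bigr)=O(n\cdot W\cdot d^{2+\lambda+\eta}\log d).
\]
Lemma~\ref{lem:dp} completes the proof of (a).

(b) Let $J=\lceil2\eps^{-1}\log_2(2d)\rceil$. We round a nonnegative integer $x$ as follows. If $x\le2J$, it stays unchanged. Otherwise, choose $i\ge1$ with $J2^i<x\le2J2^i$ and round $x$ up to a multiple of $2^i$. This increases $x$ by a factor of at most $1+1/J$. The value $\infty$ stays unchanged.

Run the dynamic program with one modification: at each product node with $k_u\le d$, round the entries of the small operand before multiplying. Write $\widetilde F_u$ for the resulting tables, and let $\rho(k)=\log_2\min(k,2d)$. We claim that, entry by entry,
\begin{equation}\label{eq:error}
F_u\le\widetilde F_u\le(1+1/J)^{\rho(|E_u|)}\,F_u.
\end{equation}
We argue by induction. The atomic tables and the edge tables are exact. Sums and minima of nonnegative numbers preserve a common multiplicative error bound, and $\rho$ is nondecreasing. So only the rounding step needs to be checked. It raises the error exponent of the small operand to at most
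\[
\rho(k_u)+1=\log_2(2k_u)\le\rho(|E_u|),
\]
where we used $2k_u\le|E_u|$ and $2k_u\le2d$. This proves \eqref{eq:error}.

The error factor is therefore always at most $(1+1/J)^{\log_2(2d)}\le e^{\eps/2}\le1+\eps$, whatever the depth of the decomposition. Trace the least entry at the root back through the recurrences as they were evaluated. Since rounding only increases values, the true cost of the resulting assignment is at most this entry.

It remains to bound the time. If $k_u\le d$, the finite entries of the small operand are at most $(1+\eps)k_uW\le2dW$ before rounding. Afterwards they take $O(J\log(2dW))$ distinct values. By Lemma~\ref{lem:few}, these nodes take total time
\[
O\bigl(n\cdot J\log(2dW)\cdot d^{2+\lambda+\eta}\bigr)=O\bigl(n\cdot\eps^{-1}\log(2W)\cdot d^{4.589}\bigr).
\]
By Lemma~\ref{lem:charge}(ii), at most $5n/d$ nodes have $k_u>d$. At those nodes we use the cubic algorithm, in total time $O(n\cdot d^4)$. \qed
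\end{proof}

\paragraph{Register Allocation}
Consider minimum-cost register allocation with a fixed number $r$ of registers, as defined in~\cite{SPL}. Each program variable is alive on a connected subgraph of $G$ and is either assigned a register or spilled. Variables with intersecting lifetimes cannot share a register. The cost of an edge depends only on the decisions for the variables alive on it, and can be evaluated in constant time.

We use the translation to PCSP from~\cite{CG}. The value of a vertex is a valid allocation of the variables alive there. If at most $V\ge1$ variables are alive at any vertex, each vertex has at most $(V+1)^r$ possible values. An edge has cost $\infty$ if its endpoints disagree on a variable alive on that edge, and has its given cost otherwise. Since lifetimes are connected, the assignments of finite cost correspond exactly to the valid allocations.

Theorem~\ref{thm:real} now gives time $O(n\cdot V^{4.993r})$, compared with $O(n\cdot|\mathbb V|^{5r})$ in~\cite{SPL}, where $V\le|\mathbb V|$. If the given costs lie in $\{0,\dots,W\}$, Theorem~\ref{thm:mixed} gives time $O(n\cdot W\cdot V^{4.589r})$.

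\section{Optimal Placement of Bank Selection Instructions}\label{sec:bank}

For bank selection, Krause~\cite{Krause} gave an algorithm with exponent $t+1$ on graphs of treewidth $t$, and~\cite{CG} gives exponent $6$ on SPL graphs. For the usual cost function we obtain exponent $4$ by an elementary method.

\paragraph{Domain and Cost Function}
The domain $D$ consists of the memory banks and a symbol $\perp$, meaning that the active bank is not known. Some vertices require a particular bank. Each edge $e$ has a real price $p_e\ge0$ for inserting a selection instruction, and the \emph{switching costs} are
\[
c_e(x,y)=\begin{cases}0&\text{if }y\in\{x,\perp\},\\ p_e&\text{otherwise.}\end{cases}
\]
This includes the code-size objective of~\cite{Krause,CG}.

\paragraph{Symmetry}
Say that an instance is \emph{$\kappa$-symmetric} if each edge $e$ comes with a set $N_e\subseteq D$ of at most $\kappa$ values such that
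\[
c_e(\pi(x),\pi(y))=c_e(x,y)
\]
for all $x,y\in D$ and every permutation $\pi$ of $D$ that fixes $N_e$ pointwise.

Remove the pre-assignments from a bank selection instance as in Section~\ref{sec:alg}, using a constant map $\sigma_v$ at each pre-assigned vertex and the identity elsewhere. The result is $3$-symmetric: let $N_e$ contain $\perp$ and the banks required at the endpoints of $e$.

\paragraph{Our Algorithm}
A fragment with few edges distinguishes only a few values of the domain. This makes its table easy to multiply by an arbitrary matrix.

\begin{theorem}\label{thm:bank}
For every fixed $\kappa$, a $\kappa$-symmetric PCSP over an SPL graph, with costs in $\mathbb R\cup\{\infty\}$, can be solved deterministically in time $O(n\cdot d^4)$. In particular, this holds for bank selection with switching costs.
\end{theorem}
\begin{proof}
Consider a product $X\star Y$ at a node $u$, and let $\beta,\gamma$ be the two values fixed in this product. After transposing if necessary, assume that $Y$ is the small operand. Let $N$ be the union of $\{\beta,\gamma\}$ and the sets $N_e$ of the $k_u$ edges that $Y$ accounts for. The unions of the sets $N_e$ can be computed bottom-up in time $O(d)$ per node. We have
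\[
|N|\le\min(\kappa k_u+2,d)\le(\kappa+2)\min(k_u,d).
\]

If a permutation $\pi$ fixes $N$ pointwise, then $A\mapsto\pi\circ A$ is a bijection on assignments that preserves the costs of these edges and the values $\beta,\gamma$. Hence $Y[\pi(z),\pi(t)]=Y[z,t]$. Outside $N\times N$, the matrix $Y$ therefore has the form
\[
Y[z,t]=\begin{cases}
y_z&\text{if }z\in N,\ t\notin N,\\
y'_t&\text{if }z\notin N,\ t\in N,\\
y_{=}&\text{if }z=t\notin N,\\
y_{\ne}&\text{if }z,t\notin N,\ z\ne t.
\end{cases}
\]
We read these parameters from $Y$, using $\infty$ for any case that does not occur.

Fix a row $s$ of $X$. In time $O(d)$, compute $q=\min_{z\in N}(X[s,z]+y_z)$, and find the two smallest entries $X[s,z]$ with $z\notin N$, together with their positions. For $t\notin N$,
\[
(X\star Y)[s,t]=\min\Bigl\{q,\;\;X[s,t]+y_{=},\;\;y_{\ne}+\min_{z\notin N,\,z\ne t}X[s,z]\Bigr\},
\]
which now takes constant time. For $t\in N$,
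\[
(X\star Y)[s,t]=\min\Bigl\{\min_{z\in N}\bigl(X[s,z]+Y[z,t]\bigr),\;\;y'_t+\min_{z\notin N}X[s,z]\Bigr\},
\]
which takes time $O(|N|)$. So one row takes time $O(d+|N|^2)$.

The products at one node have $d^3$ rows altogether. By Lemma~\ref{lem:charge}(iii), the total time for all products is
\[
O\Bigl(d^3\sum_u\bigl(d+\min(k_u,d)^2\bigr)\Bigr)=O(n\cdot d^4).
\]
Lemma~\ref{lem:dp} completes the proof. \qed
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\paragraph{Exponents below Four}
Our tables have $d^4$ entries, but a different algorithm might avoid them. The next theorem applies to any algorithm. It splits the variables of a formula into blocks, following Williams~\cite{Williams}, and starts from general formulas, in the spirit of~\cite{AHVW}.

\begin{theorem}\label{thm:lower}
Let $0<\delta\le1$. Suppose that, for PCSP over SPL graphs with costs in $\{0,1\}$, one can decide whether the optimum is zero in time $n^{O(1)}\cdot d^{4-\delta}$. Then the satisfiability of a Boolean formula $\Phi$ over $\wedge,\vee,\neg$ with $N$ variables can be decided in time $|\Phi|^{O(1)}\cdot2^{(1-\delta/4)N}$. The same holds for costs in $\{0,\infty\}$.
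\end{theorem}
\begin{proof}
Make all gates binary and push the negations to the variables. Split the variables into four blocks, padded to size $q=\lceil N/4\rceil$. Let $D=\{0,1\}^q\times\{0,1,2\}$, and call the two parts of a value its \emph{data} and its \emph{flag}. We describe constraints on edges. A satisfied constraint costs $0$, and a violated one costs $1$ or $\infty$, as required.

For each subformula $\psi$ we construct a constrained SPL graph $G_\psi$ with the following property. Suppose that $S,T,B,C$ have data $x_1,x_2,x_3,x_4$, and that $S$ has flag $f$. Then these four values extend to an assignment of cost zero if and only if $f=0$ or $\psi(x_1,x_2,x_3,x_4)$ is true.
\begin{enumerate}
\item \emph{Literals.} Use $\Ae$ if the variable belongs to block $1$ or $2$, use $\Ab$ for block $3$, and use $\Ac$ for block $4$. The endpoints of the only edge determine both $f$ and the value of the literal. The edge requires that $f=0$ or that the literal is true.

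\item \emph{Conjunctions.} Put $G_{\psi_1\wedge\psi_2}=G_{\psi_1}\oplus G_{\psi_2}$. The two parts extend independently, so the property holds. If repeated edges are to be merged, the merged edge receives the conjunction of their constraints.

\item \emph{Disjunctions.} Put
\[
G_{\psi_1\vee\psi_2}=\Ae\otimes\bigl((\Ae\otimes G_{\psi_1})\oplus(\Ae\otimes G_{\psi_2})\bigr).
\]
The new edges are $(S,M)$, $(M,S_1)$ and $(M,S_2)$, where $S_i$ is the start of $G_{\psi_i}$. Each of them requires equal data at its endpoints. In addition, $(S,M)$ requires a nonzero flag at $M$ if $f\ne0$, and $(M,S_i)$ requires a nonzero flag at $S_i$ if the flag of $M$ is $i$.

If $f=0$, give the flag $0$ to $M$, $S_1$ and $S_2$, and extend by induction. Now let $f\ne0$. In an extension of cost zero, $M$ has some flag $i\in\{1,2\}$. Then $S_i$ has data $x_1$ and a nonzero flag, so $\psi_i$ is true. Conversely, if $\psi_i$ is true, give the flag $i$ to $M$ and $S_i$ and the flag $0$ to $S_{3-i}$, and extend by induction.
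\end{enumerate}

Finally, let $G=G_\Phi^\circledast$, so that every jump lies inside a loop. The edge $e_1$ requires a nonzero flag at the start of $G_\Phi$, and the other four loop edges allow all pairs. The optimum is zero exactly when $\Phi$ is satisfiable. We have $n=O(|\Phi|)$ and $d=3\cdot2^q=O(2^{N/4})$. Writing down the tables takes time $|\Phi|^{O(1)}\cdot d^2$, and the assumed algorithm gives the claimed bound. \qed
\end{proof}

Any multiplicative approximation decides whether the optimum is zero, so the theorem also applies to approximation algorithms. The reduction is unconditional, and it is unaffected by the recently reported refutations of the Exponential Time Hypothesis and its strong fixed-width form. Those results do not by themselves give time $|\Phi|^{O(1)}\cdot(2-\eps)^N$ even for CNF formulas of unrestricted clause width~\cite{AfterETH}. We know of no such algorithm for general formulas.

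\paragraph{Arbitrary Costs}
The last result explains why bag-by-bag tabulation stops at $d^5$. It also shows that any exponent achieved for arbitrary costs carries over to the minimum-weight $5$-clique problem.

\begin{proposition}\label{prop:k5}
There is a fixed SPL graph that contains a subdivision of $K_5$, ignoring edge directions, and therefore has treewidth at least $4$. Finding a minimum-weight $5$-clique in an edge-weighted graph on $d$ vertices reduces in time $O(d^2)$ to PCSP on this SPL graph, with domain size $d$ and costs in $\mathbb R\cup\{\infty\}$.
\end{proposition}
\begin{proof}
Let $H=\Ae\oplus\Ab\oplus\Ac$ and
\[
G=\bigl(((H\otimes H)\oplus\Ae)\otimes H\bigr)^\circledast.
\]
The starts of the three copies of $H$ form a triangle. Each of them is also adjacent to the break vertex $B_1$ and the continue vertex $C_1$ of the loop body. This gives nine edges of a $K_5$, and the path $B_1,T,S,C_1$ gives the tenth.

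Let $D$ be the vertex set of the weighted graph. Let $w(x,y)$ be the edge weight, with $w(x,y)=\infty$ if $x=y$ or if $x$ and $y$ are not adjacent. Put the table $w$ on the nine edges and on $(C_1,S)$. Put hard equality constraints on $(B_1,T)$ and $(S,T)$, and give every other edge cost zero. The optimum is the least weight of a $5$-clique. \qed
\end{proof}

\section{Conclusion}

PCSPs over SPL graphs can be solved in time linear in the program with a domain exponent below $5$. We obtained the exponents $4.993$ for arbitrary costs, $4.589$ for bounded integer costs together with hard constraints, $4.251$ for either of these alone, and $4$ for bank selection with switching costs. The first three bounds rely on matrix algorithms with very large constants, and we make no claim about their practical speed. The bank selection algorithm is elementary.

Two gaps remain. For bounded costs, the upper bound meets the barrier of Theorem~\ref{thm:lower} only if $\omega=2$. For arbitrary costs the gap is much wider, although Theorem~\ref{thm:real} inherits every future improvement to the min-plus product.

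\end{document}
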